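# Minimax Margins and the Limits of Test-Data Piling in HDLSS Classification with Strong Spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two strongly spiked populations, with the sample size fixed and the dimension $p$ growing, Kim, Ahn and Jung found the direction in the sample space that collapses test data onto two piles as far apart as possible. Can another classifier keep the test data farther from its decision boundary? We answer this question when the leading principal component scores have positive continuous densities and each class has at least two more observations than spikes. We determine the largest Euclidean margin, on the scale $\sqrt p$, that any measurable classifier can give to asymptotically all test data, in the worst case over rigid motions of the model. If the two leading eigenspaces share a direction, this margin is exactly half the piling distance, whatever the tail eigenvalues are. Otherwise it is almost surely larger, and the ratio is unbounded over models, even with equal tails. Given the dimensions of the leading eigenspaces and of their sum, a quadratic rule attains the optimum without data splitting. For Gaussian scores and a shared direction, we also find the exact order at which the optimal error grows beyond this margin. The error of linear rules jumps there.

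## 1. Introduction

In High-Dimension Low-Sample-Size (HDLSS) asymptotics, the dimension $p$ grows and the sample size $n$ does not (Hall, Marron and Neeman, 2005). Many different classifiers then have vanishing error, so a finer criterion is needed to compare them.

Data piling provides one. Ahn and Marron (2010) studied directions on which each class of training data projects to a single point. Chang, Ahn and Jung (2021) showed that, under a common spiked covariance, independent test data can pile as well. Kim, Ahn and Jung (2022), henceforth KAJ, extended this *second data piling* to unequal covariances. They identified the *second maximal data piling* (SMDP) direction, which puts the two test piles at the largest possible distance $D\sqrt p$.

That optimum is taken over piling directions in the sample space. It leaves open whether a hyperplane that does not pile, or a nonlinear rule, separates the test data better. Unequal covariances make the question natural, since the Gaussian Bayes rule is then quadratic.

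A hyperplane midway between the piles withstands perturbations of length up to about $D\sqrt p/2$. This property makes sense for every classifier, and we use it as the criterion. Let $\mathcal X=(X_1,\dots,X_n)$ be the training sample, let $S$ collect its latent points (Section 2), and let $Y_k$ be an independent observation from class $k$.

**Definition 1.1 (Margin Error).** A classifier is a Borel function $\phi(y;\mathcal X)\in\{1,2\}$, one for each $p$. For a rigid motion $g$ of $\mathbb R^p$ and a measurable radius $\varepsilon=\varepsilon(S)\ge0$, put
$$
R(\phi,g,\varepsilon)=\sum_{k=1}^2\mathbb P\big(\phi(y;g\mathcal X)\ne k\text{ for some }y\text{ with }\|y-gY_k\|\le\varepsilon\sqrt p\ \big|\ S\big).
$$
We call $\phi$ *equivariant* if $\phi(gy;g\mathcal X)=\phi(y;\mathcal X)$ for all $g$. In that case $R$ does not depend on $g$.

The radius may depend on $S$ because $D$ does. The motion $g$ expresses that the location and orientation of the populations are unknown. Our lower bounds allow the classifier to know everything else about the model.

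### 1.1 Main Contributions

Throughout, both classes have strong spikes, the latent scores have positive continuous densities, and $n_k\ge m_k+2$, where $m_k$ is the number of spikes in class $k$. Let $m_0$ be the dimension of the intersection of the two leading eigenspaces.

We define an explicit distance $D_*\ge D$. No classifier has vanishing margin error, uniformly in $g$, at a radius above $D_*/2$, and no linear classifier does so above $D/2$ (Theorem 3.2). Both thresholds are attained from the training data when the dimensions of the leading eigenspaces and of their sum are given (Theorem 4.2).

The main result is that, almost surely, $D_*=D$ **if and only if** $m_0\ge1$ (Theorem 3.3). KAJ found that tail imbalance is the main difficulty in *finding* the SMDP direction. Whether that direction is *optimal* is decided by the leading eigenspaces alone.

When $m_0=0$, we express $D_*$ through two ridge parameters of opposite signs and determine how large the gain can be (Section 5). When $m_0\ge1$ and the scores are Gaussian, we find the order of the optimal error just beyond the threshold (Theorem 3.5). In the table below, $\Delta$ is the scaled mean difference orthogonal to all spikes, and $\tau_k^2$ is the average tail eigenvalue of class $k$.

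| Setting | Best linear margin | Best margin | Attained by | Size of $D_*^2$ |
|---|---|---|---|---|
| $m_0\ge1$ | $D/2$ | $D/2$ | a linear rule | at most $\Delta^2$ for every $n$ |
| $m_0=0$ | $D/2$ | $D_*/2>D/2$ | a quadratic rule | tends to $\Delta^2+(\tau_1-\tau_2)^2$ as $n_1,n_2\to\infty$ |

The lower bounds concern fixed $n$ and Euclidean perturbations. They do not exclude gains on smaller parameter sets that single out a coordinate system, such as sparse models.

### 1.2 Related Works

Aoshima and Yata (2019) and Ishii, Yata and Aoshima (2022) construct distance-based and quadratic classifiers for strongly spiked data, and prove consistency with growing samples. Nakayama (2026) studies the limiting error of support vector machines under spikes. These results concern ordinary misclassification.

The margin error is the adversarial risk of the robustness literature. Schmidt et al. (2018), Bhagoji, Cullina and Mittal (2019), and Dan, Wei and Ravikumar (2020) prove lower bounds for all learning rules. They treat Gaussian classes with a common covariance, where the optimal robust rule is linear.

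Richardson and Weiss (2021) allow different low-rank-plus-noise covariances. With known parameters and a common noise level tending to zero, they bound the margin of the Bayes rule from below by half the distance between the class subspaces. Fawzi, Fawzi and Frossard (2018) give an example in which a quadratic rule is much more robust than a linear one. To our knowledge, the exact margin that can be learned under unknown, unequal spiked covariances has not been determined before.

Our proofs borrow three ideas. Pairing nearby observations from opposite classes is the method of Bhagoji et al. (2019). Averaging over a nearly invariant prior is the Hunt–Stein device (Lehmann and Romano, 2005). Lemma A.1 is a form of a known fact about three quadratic forms (Duffin, 1955; Petersen, 1987), and we include its proof.

### 1.3 Organization

Section 2 states the model. Section 3 describes the geometry of test data and gives the main theorems. Section 4 constructs the optimal rules, and Section 5 quantifies the gain over linear rules. All proofs are in the Appendix.

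## 2. Heterogeneous Covariance Models

Let $e$ be a unit vector in $\mathbb R^{m+1}$. Let $V_1,V_2$ be subspaces of dimensions $m_1,m_2\ge1$ with $V_1+V_2=e^\perp$, and put $m_0=\dim(V_1\cap V_2)=m_1+m_2-m$. For $\Delta>0$, define the flats
$$
L_1=\Delta e+V_1,\qquad L_2=V_2 .
$$
Each observation of class $k$ has a *latent point* in $L_k$, which does not depend on $p$ and has law $\nu_k$. Different observations, together with their latent points, are independent. We write $\|\cdot\|$ for the norm in data space, $|\cdot|$ for the norm in latent space, and $P_A$ for orthogonal projection onto a flat $A$.

**Assumption 1.** There are $\tau_1,\tau_2>0$ such that any two distinct observations $Z,Z'$, of classes $k,l$ and with latent points $s,s'$, satisfy
$$
p^{-1}\|Z-Z'\|^2\xrightarrow{P}|s-s'|^2+\tau_k^2+\tau_l^2\qquad(p\to\infty).
$$

**Assumption 2.** Each $\nu_k$ has a positive continuous density on $L_k$. The training sample sizes are fixed, with $n_k\ge m_k+2$.

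**Remark 1.** Assumption 1 holds in the strongly spiked model of KAJ, that is, under their Assumptions 1–5 with $\beta_1=\beta_2=1$. There an observation is
$$
Z=\mu_{(k)}+\sqrt p\sum_{i\le m_k}\sigma_{k,i}z_iu_{(k),i}+\xi .
$$
The noise $\xi$ is centered, its covariance has bounded norm, and $p^{-1}\|\xi\|^2\to\tau_k^2$ in probability (their Lemma G.1). Its projection on the span of the spikes and the mean difference is therefore $O_P(1)$, and $\xi^\top\xi'=O_P(\sqrt p)$ for independent observations. Expanding the squared distance gives Assumption 1, with $\Delta=\delta\sin\varphi$ in their notation and $V_k$ representing the leading eigenspace of class $k$. The density condition in Assumption 2 is additional. It holds for Gaussian data.

Write $X=[X_1,\dots,X_n]$ and $S=[s_1,\dots,s_n]$, and set $\tau_{(i)}=\tau_k$ when $X_i$ is in class $k$. Define
$$
\omega=\sum_i\tau_{(i)}^{-2},\qquad \bar s=\frac1\omega\sum_i\tau_{(i)}^{-2}s_i,\qquad M=\sum_i\tau_{(i)}^{-2}(s_i-\bar s)(s_i-\bar s)^\top ,
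$$
$$
Q=(I+M)^{-1},\qquad G=I-Q=MQ .
$$
Almost surely, the latent training points of each class affinely span their flat. We consider only such $S$. Then $M$, $Q$ and $G$ are positive definite.

## 3. Margins of Independent Test Data

### 3.1 Two Surfaces

Let $H$ be the affine hull of the training data. We describe $y\in\mathbb R^p$ by its projection onto $H$ and its height above $H$:
$$
z(y)=(x(y),r(y))=p^{-1/2}\big(P_Hy,\ \|y-P_Hy\|\big).
$$
The map $z$ is $p^{-1/2}$-Lipschitz. For $s\in\mathbb R^{m+1}$, define $c(s)\in\mathbb R^n$ and $\rho_k(s)>0$ by
$$
\kappa(s,s')=\frac1\omega+(s-\bar s)^\top Q(s'-\bar s),\qquad c_i(s)=\frac{\kappa(s_i,s)}{\tau_{(i)}^2},\qquad \rho_k(s)^2=\tau_k^2+\kappa(s,s). \tag{1}
$$
Since $L_1-L_2=\Delta e+e^\perp$ and $G^{-1}=I+M^{-1}$, we have
$$
D^2:=\min_{v\in L_1-L_2}v^\top Gv=\frac{\Delta^2}{1+e^\top M^{-1}e}, \tag{2}
$$
with minimizer $v_*=(D^2/\Delta)G^{-1}e$.

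**Lemma 3.1.** *Suppose Assumptions 1 and 2 hold.*

*(i) A test observation $Y$ of class $k$ with latent point $s$ satisfies $\|x(Y)-p^{-1/2}Xc(s)\|\xrightarrow{P}0$ and $r(Y)\xrightarrow{P}\rho_k(s)$.*

*(ii) The quantity $p^{-1}\|X(c(s)-c(s'))\|^2$ is a quadratic form in $s-s'$ whose matrix converges to $G$ in probability.*

*(iii) $D$ is the piling distance of the SMDP direction.*

Thus, in the coordinates $z$, each class of test data lies asymptotically on a sheet of a hyperboloid. The distance between the two sheets is
$$
D_*:=\inf_{s\in L_1,\,s'\in L_2}d(s,s'),\qquad d(s,s')^2=(s-s')^\top G(s-s')+\{\rho_1(s)-\rho_2(s')\}^2 . \tag{3}
$$
The piling distance $D$ omits the difference in height.

### 3.2 Main Theorems

Let $\Pi_p$ be the law of the motion $g(y)=O(y+T)$, where $O$ is a uniform orthogonal matrix and $T\sim N(0,b_p^2I_p)$ is independent of it. Choose the constants $b_p$ so that $\|X_1\|/b_p\xrightarrow{P}0$, and put
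$$
\bar R(\phi,\varepsilon)=\int R(\phi,g,\varepsilon)\,\Pi_p(dg).
$$
A classifier is *linear* or *quadratic* if it thresholds a polynomial in $y$ of degree at most one or two, with coefficients that are Borel functions of $\mathcal X$.

**Theorem 3.2.** *Suppose Assumptions 1 and 2 hold.*

*(i) If $\varepsilon>D_*/2$ almost surely, there is a function $c(S)>0$ such that every classifier satisfies $\bar R(\phi,\varepsilon)\ge c(S)-o_P(1)$.*

*(ii) There is a function $c_L(S)>0$, not depending on $\varepsilon$, such that every linear classifier satisfies $\bar R(\phi,\varepsilon)\ge c_L(S)-o_P(1)$ whenever $\varepsilon>D/2$ almost surely.*

Taking expectations in (i) gives
$$
\liminf_{p\to\infty}\ \inf_\phi\ \sup_g\ \mathbb E\,R(\phi,g,\varepsilon)>0 .
$$
For equivariant classifiers, both bounds hold in the given model itself. Theorem 4.2 will show that both thresholds are sharp. The next result compares them.

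**Theorem 3.3.** *Suppose Assumptions 1 and 2 hold. If $m_0\ge1$, then $D_*=D$. If $m_0=0$, then $D_*>D$ almost surely.*

To see the mechanism, take $s-s'=v_*$ and slide both points along a shared spike. The first term of (3) stays equal to $D^2$. Meanwhile $\rho_1(s)^2-\rho_2(s')^2$ changes affinely, so it typically passes through zero. Unequal tails move this zero but do not remove it. Without a shared spike, no such sliding is possible.

In the simulation Settings II–V of KAJ, all leading eigenvectors are constant on the same four blocks, so $m\le4<m_1+m_2$. The SMDP margin is therefore minimax among all classifiers in those settings. In their Examples 1 and 2, with Gaussian data, it is not.

The same threshold governs nonlinear piling. A Lipschitz constraint plays the role of the normalization $\|w\|=1$.

**Corollary 3.4.** *Suppose Assumptions 1 and 2 hold. Let the measurable score $F(y;\mathcal X)$ be $1$-Lipschitz in $y$, with $F(gy;g\mathcal X)=F(y;\mathcal X)$ for all rigid motions $g$. Suppose that $p^{-1/2}\{F(Y)-F(Y')\}\xrightarrow{P}0$ for test observations from the same class. Then*
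$$
p^{-1/2}|F(Y_1)-F(Y_2)|\le D_*+o_P(1),
$$
*and some such $F$ attains equality.*

### 3.3 Beyond the Optimal Margin

With a shared spike, linear rules attain the optimal margin. They become suboptimal as soon as a small margin error is tolerated.

**Theorem 3.5.** *Suppose Assumptions 1 and 2 hold, $m_0\ge1$, and $\nu_1,\nu_2$ are Gaussian. Put*
$$
\gamma=\tfrac12\{\max(m_1,m_2)-m_0+1\}.
$$
*There are almost surely positive and finite $c_-(S)$ and $c_+(S)$ such that, for every constant $\eta\in(0,1]$,*

*(i) every classifier satisfies $\bar R(\phi,D/2+\eta)\ge c_-\eta^\gamma-o_P(1)$;*

*(ii) some equivariant classifier, using only $\mathcal X,m_1,m_2,m$ and $\eta$, satisfies $\bar R(\phi,D/2+\eta)\le c_+\eta^\gamma+o_P(1)$.*

For a common leading eigenspace, the optimal error is of order $\sqrt\eta$. By Theorem 3.2(ii), the error of linear rules stays bounded away from zero as $\eta\downarrow0$.

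## 4. Estimation of the Optimal Rule

The minimization in (3) is not convex, but it has an exact dual with one parameter. For $t>0$, let
$$
\Psi(t)=\inf_{s\in L_1,\,s'\in L_2}\big\{(s-s')^\top G(s-s')+(1-t)\rho_1(s)^2+(1-t^{-1})\rho_2(s')^2\big\}. \tag{4}
$$
Note that $\Psi(1)=D^2$.

**Proposition 4.1.** *The function $\Psi$ is concave, with values in $[-\infty,\infty)$. It has a unique maximizer, and $D_*^2=\max_{t>0}\Psi(t)$.*

The maximizer determines a quadratic classifier. Step 1 below is the tail estimator used by KAJ. Step 2 is a class-wise form of the noise reduction of Yata and Aoshima (2012).

**Algorithm 1.** Input: $\mathcal X$, $m_1$, $m_2$ and $m$.

1. Let $p\hat\tau_k^2$ be the average of the eigenvalues numbered $m_k+1,\dots,n_k-1$ of the scatter matrix of class $k$.
2. Apply classical multidimensional scaling to the corrected squared distances $p^{-1}\|X_i-X_j\|^2-\hat\tau_{(i)}^2-\hat\tau_{(j)}^2$, $i\ne j$. Keep $m+1$ coordinates, obtaining $\hat s_1,\dots,\hat s_n$.
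3. Center these points within each class. Let $\hat V$ be the leading $m$-dimensional principal subspace of the pooled residuals. Project the residuals of class $k$ onto $\hat V$, and let $\hat V_k$ be their leading $m_k$-dimensional principal subspace. Let $\hat L_k$ be the translate of $\hat V_k$ through the class mean.
4. Compute $\hat c$ and $\hat\rho_k$ from (1), using $\hat s_i$ and $\hat\tau_k$. Put $\hat x(s)=p^{-1/2}X\hat c(s)$.
5. Let $t$ maximize the version $\hat\Psi$ of (4) that uses $\hat L_k$, $\hat\rho_k$ and the first term $\|\hat x(s)-\hat x(s')\|^2$.
6. Define
$$
\begin{aligned}
q_1(y)&=\inf_{s\in\hat L_1}\Big\{\|x(y)-\hat x(s)\|^2+\frac{1-t}{2}\hat\rho_1(s)^2\Big\}-\frac{1-t}{1+t}\,r(y)^2,\\
q_2(y)&=\inf_{s\in\hat L_2}\Big\{\|x(y)-\hat x(s)\|^2+\frac{1-t^{-1}}{2}\hat\rho_2(s)^2\Big\}+\frac{1-t}{1+t}\,r(y)^2 .
\end{aligned}
$$
The rule $\phi_Q$ assigns $y$ to class 1 if and only if $q_1(y)\le q_2(y)$.
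7. The rule $\phi_L$ assigns $y$ to the class $k$ whose flat $\hat x(\hat L_k+\hat V)$ is nearer to $x(y)$, with ties going to class 1.

If an eigenvalue that is used is not positive, or is tied with the next one at a cutoff in Steps 2–3, both rules return class 1. The probability of this event tends to zero.

**Theorem 4.2.** *Suppose Assumptions 1 and 2 hold. The rule $\phi_Q$ is equivariant and quadratic, and its margin error tends to zero in probability whenever $\varepsilon<D_*/2$ almost surely. The rule $\phi_L$ is equivariant and linear, and its margin error tends to zero in probability whenever $\varepsilon<D/2$ almost surely.*

## 5. Ridge Representation and the Size of the Gain

In this section $m_0=0$. For a latent training point $s_i$ of class $k$, let $y_i=s_i-P_{L_{3-k}}s_i$ be its residual from the other flat. Put
$$
B_k=\tau_k^{-2}\sum_{i\in\text{class }k}y_iy_i^\top,\qquad \chi(t)=(1-t)\tau_1^2+(1-t^{-1})\tau_2^2 .
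$$
The residuals of class $k$ span $V_{3-k}^\perp$, and we regard $B_k$ as a positive definite operator on that space. Define the ridged operators
$$
C_1(t)=B_1+(1-t)I,\qquad C_2(t)=B_2+(1-t^{-1})I .
$$

**Proposition 5.1.** *If $m_0=0$, then $\Psi=\chi+\psi$, where*
$$
\psi(t)=\inf_{\beta_1\in V_2^\perp,\ \beta_2\in V_1^\perp}\Big\{\big(\Delta-t^{1/2}e^\top\beta_1-t^{-1/2}e^\top\beta_2\big)^2+\sum_{k=1}^2\beta_k^\top C_k(t)\beta_k\Big\}. \tag{5}
$$
*When both $C_k(t)$ are positive definite,*
$$
\psi(t)=\frac{\Delta^2}{1+t\,e^\top C_1(t)^{-1}e+t^{-1}e^\top C_2(t)^{-1}e}. \tag{6}
$$

The SMDP distance corresponds to $t=1$, where both ridge parameters vanish. At every other $t$, one is positive and the other is negative.

**Example 1.** Take one spike per class, $\Delta=1$, $(\tau_1^2,\tau_2^2)=(30,15)$ and $n_1=n_2=20$. In each class, let the coordinates of the latent training points along $V_k$ have mean $0$ and mean square $5$.

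If the spikes coincide, then $D_*=D=(13/4)^{-1/2}\approx0.555$. If they are orthogonal, then $B_1=\operatorname{diag}(10/3,2/3)$ and $B_2=\operatorname{diag}(20/3,4/3)$, with $e$ as the second basis vector. The value of $D$ is unchanged. However, (6) gives $\Psi(0.7)>2.87$, so $D_*>1.69$. The optimal margin is more than three times the linear one.

The next theorem concerns $D$ and $D_*$ as functions of $S$, so its limits are taken after $p\to\infty$.

**Theorem 5.2.** *Suppose Assumptions 1 and 2 hold, $m_0=0$ and $\tau_1\ge\tau_2$.*

*(i) We have $D\le\Delta$ and $D_*^2\le\Delta^2+(\tau_1-\tau_2)^2$. Both bounds are the almost sure limits as $n_1,n_2\to\infty$.*

*(ii) Let $m_1=m_2=1$, let $\theta$ be the angle between $V_1$ and $V_2$, and let the latent coordinate along $V_k$ be $N(0,\sigma_k^2)$. Suppose $n_1,n_2\to\infty$ and $\theta\to0$, with the other parameters fixed and $n_k\sigma_k^2\sin^2\theta/\tau_k^2\to\ell_k\in(0,\infty)$. Then*
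$$
D\xrightarrow{P}\Delta,\qquad D_*^2\xrightarrow{P}\Delta^2+\chi\Big(\max\Big\{\frac{\tau_2}{\tau_1},\frac1{1+\ell_2}\Big\}\Big).
$$

*(iii) Let $\tau_1=\tau_2$. Let the latent points of class 1 be $\Delta e+a+\sigma z_i$, where $0\ne a\in V_1$ and the $z_i$ are standard normal on $V_1$. As $\sigma\to0$, almost surely $D\to0$ while $D_*$ stays bounded away from zero.*

Part (ii) shows that the obstruction in Theorem 3.3 persists for nearly shared spikes. In that limit, the full benefit of unequal tails is obtained exactly when $\ell_2\ge\tau_1/\tau_2-1$. This takes about $\tau_2(\tau_1-\tau_2)/(\sigma_2^2\sin^2\theta)$ observations from the less noisy class.

## Appendix A. Proofs of Main Results

The events in Definition 1.1 are projections of Borel sets, so they are universally measurable. We repeatedly use that $\mathbb P(E_p)\to0$ implies $\mathbb P(E_p\mid S)=o_P(1)$.

### A.1 Proof of Lemma 3.1

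If $\sum_ic_i=1$, then
$$
\|Y-Xc\|^2=\sum_ic_i\|Y-X_i\|^2-\tfrac12\sum_{i,j}c_ic_j\|X_i-X_j\|^2 .
$$
By Assumption 1, the polynomial $p^{-1}\|Y-Xc\|^2$ on this hyperplane converges, coefficient by coefficient, to
$$
\tau_k^2+|s-Sc|^2+\sum_i\tau_{(i)}^2c_i^2 . \tag{7}
$$
The limit is strictly convex, so the minimizers and the minima converge.

The vector $c(s)$ satisfies $\sum_ic_i(s)=1$ and $s-Sc(s)=Q(s-\bar s)$. The $i$th partial derivative of (7) at $c(s)$ is $2/\omega-2\bar s^\top Q(s-\bar s)$, which does not depend on $i$. Hence $c(s)$ is the constrained minimizer. Since $Q^2+QMQ=Q$, the minimum is $\rho_k(s)^2$. This proves (i).

Similarly, on the subspace $\sum_ia_i=0$,
$$
p^{-1}\|Xa\|^2\to|Sa|^2+\sum_i\tau_{(i)}^2a_i^2,\qquad p^{-1}(Xa)^\top(Y-Y')\to(Sa)^\top(s-s'), \tag{8}
$$
where $Y,Y'$ are test observations with latent points $s,s'$. For $a=c(s)-c(s')$ and $v=s-s'$, the first limit is $v^\top(G^2+QMQ)v=v^\top Gv$. This proves (ii).

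For (iii), write a unit vector of the sample space as $w=p^{-1/2}Xa$ with $\sum_ia_i=0$, and put $b=Sa$. By (8), $a=O_P(1)$. For given $b$, the minimum of $\sum_i\tau_{(i)}^2a_i^2$ is $b^\top M^{-1}b$, attained at $a_i=\tau_{(i)}^{-2}(s_i-\bar s)^\top M^{-1}b$. Thus $b^\top G^{-1}b\le1+o_P(1)$, with equality for this choice of $a$.

The test latent points are independent of $b$ and have full support. By (8), test data therefore pile on $w$ if and only if $P_{V_k}b\to0$ for both $k$, that is, $P_{e^\perp}b\to0$. The distance between the piles is then $\Delta|e^\top b|+o_P(1)$. Its largest limit is $\Delta(e^\top G^{-1}e)^{-1/2}=D$. ∎

### A.2 Proof of Proposition 4.1

We use the elementary inequality
$$
(\rho-r)^2\ge(1-a)\rho^2+(1-a^{-1})r^2,\qquad a>0. \tag{9}
$$

**Lemma A.1.** *Let $A\ge0$, $B>0$ and $C>0$ be polynomials of degree at most two on $\mathbb R^N$. Then*
$$
\inf\{A+(\sqrt B-\sqrt C)^2\}=\max_{t>0}\ \inf\{A+(1-t)B+(1-t^{-1})C\}.
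$$

*Proof.* Let $\alpha$ be the left side. By (9), each infimum on the right is at most $\alpha$. Put $F=A+B+C-\alpha$, so that $F\ge2\sqrt{BC}$. Homogenize $F,B,C$ to quadratic forms on $\mathbb R^{N+1}$. By homogeneity and continuity, $B,C\ge0$ and $F\ge2\sqrt{BC}$ on all of $\mathbb R^{N+1}$.

For $u\in\mathbb R^N$, the set
$$
J(u)=\{t>0:F(u)\ge tB(u)+C(u)/t\}
$$
is a compact interval containing $\sqrt{C(u)/B(u)}$. We need a point common to all these intervals, and it suffices to show that any two meet.

Suppose instead that some $t$ lies strictly to the right of $J(u)$ and strictly to the left of $J(u')$. The form $K=F-tB-C/t$ is negative at $(u,1)$ and at $\pm(u',1)$. Choose the sign that makes the bilinear cross term nonpositive. Then $K<0$ on the whole segment between the two points.

The form $tB-C/t$ is positive at the first endpoint and negative at the second, so it vanishes somewhere on the segment. There $tB+C/t=2\sqrt{BC}$, and hence $F<2\sqrt{BC}$. This is a contradiction. ∎

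Lemma A.1, applied on $L_1\times L_2$, gives $D_*^2=\max\Psi$. Moreover, $\Psi$ is the sum of the strictly concave function $\chi$ and an infimum of concave functions of $t$. Its maximizer is therefore unique. The same proof applies to $\hat\Psi$. ∎

### A.3 Proof of Proposition 5.1

Put $v=s-s'$. Since $v^\top Qv=\kappa(s,s)-2\kappa(s,s')+\kappa(s',s')$, the expression minimized in (4) equals
$$
\chi(t)+|v|^2-\{t\kappa(s,s)-2\kappa(s,s')+t^{-1}\kappa(s',s')\}. \tag{10}
$$
For an affine function $f(u)=a+\beta^\top(u-\bar s)$, let
$$
\mathcal E(f)=|\beta|^2+\sum_i\tau_{(i)}^{-2}f(s_i)^2=\omega a^2+\beta^\top Q^{-1}\beta .
$$
Maximizing over $a$ and $\beta$ shows that the braces in (10) equal
$$
\max_f\{2t^{1/2}f(s)-2t^{-1/2}f(s')-\mathcal E(f)\}.
$$
Therefore
$$
\Psi(t)-\chi(t)=\inf_{f,s,s'}\{|v|^2-2t^{1/2}f(s)+2t^{-1/2}f(s')+\mathcal E(f)\}. \tag{11}
$$

Every affine function has a unique representation
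$$
f(u)=\beta_1^\top u+\beta_2^\top(u-\Delta e),\qquad \beta_1\in V_2^\perp,\ \beta_2\in V_1^\perp .
$$
Indeed, $f=0$ forces $\beta_1=-\beta_2\in\mathbb Re$ and $e^\top\beta_2=0$, so the map $(\beta_1,\beta_2)\mapsto f$ is injective. Because $m_0=0$, its domain and target both have dimension $m+2$.

For $s\in L_1$ and $s'\in L_2$, this representation gives $f(s)=\beta_1^\top v$ and $f(s')=-\beta_2^\top v$. It also gives
$$
\mathcal E(f)=|\beta_1+\beta_2|^2+\beta_1^\top B_1\beta_1+\beta_2^\top B_2\beta_2 .
$$
With $\zeta=t^{1/2}\beta_1+t^{-1/2}\beta_2$, the expression in (11) is $|v-\zeta|^2-|\zeta|^2+\mathcal E(f)$. The minimum of $|v-\zeta|^2$ over $v\in\Delta e+e^\perp$ is $(\Delta-e^\top\zeta)^2$. Finally, the cross terms cancel in
$$
|\beta_1+\beta_2|^2-|\zeta|^2=(1-t)|\beta_1|^2+(1-t^{-1})|\beta_2|^2 .
$$
This proves (5). Formula (6) follows from
$$
\min_\beta\{(\Delta-b^\top\beta)^2+\beta^\top C\beta\}=\frac{\Delta^2}{1+b^\top C^{-1}b},\qquad C\succ0 .\qquad∎
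$$

### A.4 Proof of Theorem 3.3

Suppose $0\ne u\in V_1\cap V_2$. Replace $(s,s')$ by $(s+\lambda u,s'+\lambda u)$ in (4). The coefficient of $\lambda^2$ is $(2-t-t^{-1})u^\top Qu$, which is negative unless $t=1$. Hence $\Psi(t)=-\infty$ for $t\ne1$, and Proposition 4.1 gives $D_*=D$.

Now let $m_0=0$. Put $a_k=e^\top B_k^{-1}e$ and $b_k=e^\top B_k^{-2}e$. Formula (6) holds near $t=1$ and gives
$$
\Psi'(1)=\tau_2^2-\tau_1^2-\Delta^2\,\frac{a_1+b_1-a_2-b_2}{(1+a_1+a_2)^2}.
$$
This is a rational function of $S\in L_1^{n_1}\times L_2^{n_2}$. We show that it is not constant.

Choose a spanning configuration whose class 1 points are $s_i=\Delta e+u_i$, with $\sum_iu_i\ne0$. The projection $P_{V_2^\perp}$ maps $V_1$ injectively into $e^\perp$. Thus
$$
B_1e=\tau_1^{-2}\Delta\Big(n_1\Delta e+P_{V_2^\perp}\sum_iu_i\Big)
$$
is not parallel to $e$. Neither is $B_1^{-1}e$, and so $b_1>a_1^2$.

Now replace each $u_i$ by $\lambda u_i$. Then $B_1$ becomes $\Lambda B_1\Lambda$, where $\Lambda$ fixes $e$ and multiplies its orthogonal complement by $\lambda$. The numbers $a_1,a_2,b_2$ do not change, while $b_1$ becomes $a_1^2+\lambda^{-2}(b_1-a_1^2)$. So $\Psi'(1)$ varies with $\lambda$.

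A nonzero rational function vanishes only on a Lebesgue null set, and $S$ has a density. Hence $\Psi'(1)\ne0$ almost surely, and $D_*^2=\max\Psi>\Psi(1)=D^2$. ∎

### A.5 Proof of Theorem 3.2

**Lemma A.2.** *Fix the data, and let $h$ be a rigid motion fixing $X_1$. If $g\sim\Pi_p$, the laws of $g$ and $gh$ are within total variation distance $\|X_1\|/b_p$.*

*Proof.* Write $h(y)=X_1+U(y-X_1)$ with $U$ orthogonal. Then
$$
gh(y)=OU\,(y+U^\top T+U^\top X_1-X_1).
$$
The pair $(OU,U^\top T)$ has the same law as $(O,T)$. The remaining shift has length at most $2\|X_1\|$. A shift of length $l$ changes $N(0,b_p^2I)$ by at most $l/(b_p\sqrt{2\pi})$ in total variation. ∎

**Lemma A.3.** *For $j=1,\dots,J$, let $A_k^j\subset L_k$ be sets of positive measure, depending measurably on $S$ and disjoint in $j$. Suppose $d<2\varepsilon$ on each $A_1^j\times A_2^j$. Then every classifier satisfies*
$$
\bar R(\phi,\varepsilon)\ge\sum_{j=1}^J\min\{\nu_1(A_1^j),\nu_2(A_2^j)\}-o_P(1).
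$$

*Proof.* Let $I_k(y,g)$ indicate that $\phi(\cdot\,;g\mathcal X)\ne k$ somewhere within distance $\varepsilon\sqrt p$ of $gy$. Put $\bar I_k=\int I_k(Y_k,g)\,\Pi_p(dg)$. Take $Y_1,Y_2$ independent, with latent points $s^{(1)},s^{(2)}$.

There is a reflection $h$, or the identity, that fixes $H$ pointwise and turns $Y_2-P_HY_2$ into the direction of $Y_1-P_HY_1$. By Lemma 3.1,
$$
p^{-1/2}\|Y_1-hY_2\|=\|z(Y_1)-z(Y_2)\|\xrightarrow{P}d(s^{(1)},s^{(2)}). \tag{12}
$$

Suppose the left side is at most $2\varepsilon$. The midpoint of $gY_1$ and $ghY_2$ receives only one label, so $I_1(Y_1,g)+I_2(hY_2,g)\ge1$ for every $g$. Since $h\mathcal X=\mathcal X$, we have $I_2(hY_2,g)=I_2(Y_2,gh)$. Lemma A.2 then gives
$$
\bar I_1+\bar I_2\ge1-\min\{1,\|X_1\|/b_p\}.
$$

Multiply by the indicator of $\{s^{(1)}\in A_1^j,\ s^{(2)}\in A_2^j\}$ and condition on $S$. Put $e_k^j=\mathbb E[\bar I_k\mathbf 1\{s^{(k)}\in A_k^j\}\mid S]$. Independence and (12) yield
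$$
\nu_2(A_2^j)\,e_1^j+\nu_1(A_1^j)\,e_2^j\ge\nu_1(A_1^j)\,\nu_2(A_2^j)-o_P(1).
$$
Dividing by the larger of the two masses gives $e_1^j+e_2^j\ge\min_k\nu_k(A_k^j)-o_P(1)$. By disjointness, $\bar R\ge\sum_j(e_1^j+e_2^j)$. ∎

*Proof of Theorem 3.2(i).* The function $d$ is continuous and its infimum is below $2\varepsilon$. From a countable base of products of balls in $L_1\times L_2$, take the first on which $d<2\varepsilon$. Both balls have positive mass, and Lemma A.3 applies with $J=1$.

*Proof of Theorem 3.2(ii).* Choose $s_\circ\in L_1$ and $s_\circ'\in L_2$ measurably, with $s_\circ-s_\circ'=v_*$. For each class, take half the volume of the unit ball of its flat around the chosen point, and multiply by the minimum of the density on that ball. Let $c_L\in(0,1]$ be the smaller of these two numbers.

Fix $(\mathcal X,g)$. If the rule is constant, one class is always misclassified. Otherwise $\phi(gy;g\mathcal X)$ is decided by the sign of an affine function $l(y)$ with unit gradient, positive values meaning class 1.

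Let $h$ fix $H$ and act on its normal space by an independent uniform orthogonal map. By Lemma A.2, replacing $Y_k$ by $hY_k$ changes $\bar R$ by $o_P(1)$. The vector $hY_k-P_HY_k$ is conditionally uniform on a sphere of radius $O_P(\sqrt p)$, in a space of dimension at least $p-n+1$. Its inner product with the gradient of $l$ is therefore $O_P(1)$. By Lemma 3.1(i),
$$
p^{-1/2}l(hY_k)=a(s^{(k)})+o_P(1),\qquad a(s):=p^{-1/2}l(Xc(s)).
$$
The affine function $a$ depends only on $(\mathcal X,S,g)$, so it is independent of the test latent points.

By Lemma 3.1(ii), $a(s_\circ)-a(s_\circ')\le D+o_P(1)$. Put $\varepsilon'=(\varepsilon+D/2)/2$, so that $D/2<\varepsilon'<\varepsilon$. With probability tending to one, either $a(s_\circ)\le\varepsilon'$ or $a(s_\circ')\ge-\varepsilon'$.

In the first case, consider a class 1 observation with $a(s^{(1)})\le a(s_\circ)$. Outside an event of vanishing probability it has $l(hY_1)<\varepsilon\sqrt p$, and so it incurs a margin error. The set $\{s\in L_1:a(s)\le a(s_\circ)\}$ contains half of the unit ball around $s_\circ$, and thus has mass at least $c_L$. The second case is symmetric. Averaging given $S$ completes the proof. ∎

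### A.6 Proof of Theorem 4.2

Let $\hat\Gamma_k=\{(\hat x(s),\hat\rho_k(s)):s\in\hat L_k\}$, and let $\hat D_*$ be the distance between $\hat\Gamma_1$ and $\hat\Gamma_2$. Let $\hat D$ be the distance between the two parallel flats in Step 7. Then $\hat D\le\hat D_*$.

**Lemma A.4.** *We have $\hat D\xrightarrow{P}D$ and $\hat D_*\xrightarrow{P}D_*$. Moreover, $\operatorname{dist}(z(Y_k),\hat\Gamma_k)\xrightarrow{P}0$ and*
$$
\operatorname{dist}(z(Y_1),\hat\Gamma_2)\xrightarrow{P}\min_{s'\in L_2}d(s^{(1)},s').
$$

*Proof.* By passing to subsequences, we may assume that the finitely many convergences in Assumption 1 hold almost surely.

The centered Gram matrix of class $k$, divided by $p$, converges to the centered latent Gram matrix plus $\tau_k^2(I-\mathbf 1\mathbf 1^\top/n_k)$. The latent matrix has rank $m_k\le n_k-2$, so $\hat\tau_k\to\tau_k$.

The doubly centered matrix used in Step 2 then converges to the centered Gram matrix of all the $s_i$, which has rank $m+1$. After rigid motions of $\mathbb R^{m+1}$, which do not affect the algorithm, we have $\hat s_i\to s_i$. The scatter matrices in Step 3 converge to matrices with ranges $e^\perp$ and $V_k$. Hence $\hat V\to e^\perp$ and $\hat L_k\to L_k$, and the coefficients of $\hat c$ and $\hat\rho_k^2$ converge. In particular, the degenerate case of Algorithm 1 eventually does not occur.

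Each distance in the lemma is an infimum over latent points. By Lemma 3.1 and (8), the objectives converge locally uniformly. This bounds each upper limit by the claimed value.

For the lower limits, $G\succ0$ implies that $s-s'$ stays bounded along approximate minimizers. This suffices for $\hat D$, whose objective depends only on $s-s'$. It also suffices for the distances from a test point, where $s$ is fixed. If $m_0=0$, boundedness of $s-s'$ implies boundedness of both points, so it suffices for $\hat D_*$ too. If $m_0\ge1$, we use instead $\hat D_*\ge\hat D\to D=D_*$. ∎

Both rules depend only on the distances among $y,X_1,\dots,X_n$, so they are equivariant. Apply (9) with $a=(1+t)/2$ for class 1 and $a=(1+t^{-1})/2$ for class 2. This gives
$$
q_k(y)\le\operatorname{dist}(z(y),\hat\Gamma_k)^2 . \tag{13}
$$
The terms in $r(y)^2$ cancel in $q_1+q_2$. Since $\|x-u\|^2+\|x-u'\|^2\ge\|u-u'\|^2/2$, Lemma A.1 gives
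$$
q_1(y)+q_2(y)\ge\tfrac12\hat\Psi(t)=\tfrac12\hat D_*^2 . \tag{14}
$$

In particular, both infima in Step 6 are finite. A partial infimum of a quadratic polynomial, if finite everywhere, is again a quadratic polynomial. As $x(y)$ is affine and $r(y)^2$ is quadratic, $\phi_Q$ is quadratic.

If $\operatorname{dist}(z(y),\hat\Gamma_k)<\hat D_*/2$, then (13) and (14) give $q_k(y)<\hat D_*^2/4<q_{3-k}(y)$, so $y$ is assigned to class $k$. Let $\varepsilon<D_*/2$. By Lemma A.4 and the Lipschitz property of $z$, with probability tending to one this applies to every $y$ within $\varepsilon\sqrt p$ of $Y_k$.

The difference of the squared distances to two parallel flats is affine, so $\phi_L$ is linear. It assigns $y$ to class $k$ whenever $x(y)$ is at distance less than $\hat D/2$ from the $k$th flat. The same argument gives its margin. ∎

### A.7 Proof of Corollary 3.4

For the reflection in (12), invariance gives $F(hY_2)=F(Y_2)$. Hence
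$$
p^{-1/2}|F(Y_1)-F(Y_2)|\le d(s^{(1)},s^{(2)})+o_P(1).
$$
Apply this to $J$ independent test pairs. By piling, their left sides agree up to $o_P(1)$, so the bound holds with the smallest of the $J$ values of $d$. By full support, this minimum decreases to $D_*$ almost surely as $J\to\infty$.

For equality, take
$$
F(y)=\sqrt p\,\min\{\operatorname{dist}(z(y),\hat\Gamma_1),\hat D_*\},
$$
with $F=0$ in the degenerate case. This score is invariant and $1$-Lipschitz. Lemma A.4 gives $p^{-1/2}F(Y_1)\to0$ and $p^{-1/2}F(Y_2)\to D_*$ in probability. ∎

### A.8 Proof of Theorem 3.5

Interchanging the classes if necessary, assume $m_1\ge m_2$. Constants below may depend on $S$ and the model, but not on $\eta$. Since $Gv_*$ is parallel to $e$, we have, for $v=s-s'\in L_1-L_2$,
$$
d(s,s')^2=D^2+(v-v_*)^\top G(v-v_*)+\{\rho_1(s)-\rho_2(s')\}^2 . \tag{15}
$$

*The closest pairs.* Define on $L_1$ the map
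$$
\Lambda(s)=\big(P_{V_2^\perp}(s-v_*),\ \rho_1(s)^2-\rho_2(s-v_*)^2\big).
$$
It is affine. Its first component vanishes exactly on a translate of $V_1\cap V_2$. Its second component has gradient $2Qv_*=2(D^2/\Delta)M^{-1}e$.

Fix a unit vector $u\in V_1\cap V_2$. We claim that $u^\top M^{-1}e\ne0$ almost surely. Write $M=W+\alpha ww^\top$, where $\alpha>0$, $w$ is the difference of the latent class means, and $W$ is the weighted within-class scatter matrix. The range of $W$ is $e^\perp$, and $e^\top w=\Delta$.

Put $\xi=M^{-1}e$. The $e$-component of $M\xi=e$ gives $\alpha w^\top\xi=1/\Delta$, so $W\xi=e-w/\Delta$. By translating the classes within their flats, we can arrange $w=\Delta e+Wu$ without changing $W$. Then $u^\top\xi=-1/\Delta$. Thus the rational function $u^\top M^{-1}e$ is not identically zero, which proves the claim.

Consequently, the zero set $E$ of $\Lambda$ is almost surely a flat of dimension $m_0-1$. Its codimension in $L_1$ is $2\gamma$.

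*(i)* In a fixed bounded part of $E$, choose measurably a grid of $J=\lceil\eta^{-1/2}\rceil^{m_0-1}$ points $u_j$ with spacing $\sqrt\eta$. Put $a=\min\{1/3,\sqrt{D/2}\}$. Let $A_1^j\subset L_1$ and $A_2^j\subset L_2$ be the balls of radius $a\sqrt\eta$ around $u_j$ and $u_j-v_*$. They are disjoint in $j$.

We have $G\preceq I$, and each $\rho_k$ is $1$-Lipschitz because $Q\preceq I$. On $A_1^j\times A_2^j$, (15) therefore gives
$$
d^2\le D^2+8a^2\eta<(D+2\eta)^2 .
$$
Each ball has mass at least $c\eta^{m_1/2}$. Lemma A.3 gives the bound $cJ\eta^{m_1/2}\ge c\eta^\gamma$, up to $o_P(1)$.

*(ii)* Assign $y$ to class 2 if and only if $\operatorname{dist}(z(y),\hat\Gamma_2)\le\hat D/2+2\eta$, returning class 1 in the degenerate case. By Lemma A.4, the margin error of class 2 vanishes. Outside an event of vanishing probability, a margin error of class 1 with latent point $s$ requires $d(s,s')\le D+4\eta$ for some $s'\in L_2$.

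For such a pair, (15) gives $|s-v_*-s'|\le C\sqrt\eta$ and $|\rho_1(s)-\rho_2(s')|\le C\sqrt\eta$. Hence $|\rho_1(s)-\rho_2(s-v_*)|\le C\sqrt\eta$. Each $\rho_k$ grows at most linearly, and $\Lambda$ is affine with zero set $E$. It follows that
$$
\operatorname{dist}(s,E)\le C|\Lambda(s)|\le C'\sqrt\eta\,(1+|s|).
$$
The part of this set with $j-1\le|s|<j$ has volume at most $C\eta^\gamma j^{m_1}$ in $L_1$. The Gaussian density there is at most $C\exp(-cj^2)$. Summing over $j\ge1$ gives the bound $c_+\eta^\gamma$. ∎

### A.9 Proof of Theorem 5.2

*(i)* Equation (2) gives $D\le\Delta$. Taking $\beta_1=\beta_2=0$ in (5) gives $\psi\le\Delta^2$. The maximum of $\chi$ is $(\tau_1-\tau_2)^2$, attained at $t=\tau_2/\tau_1$. This proves the upper bounds.

Split class $k$ into blocks of $m_k+1$ observations. The blocks contribute independent, identically distributed, almost surely positive definite terms to $B_k$. The smallest eigenvalue is superadditive, so that of $B_k$ tends to infinity almost surely. By (6), $\psi(t)\to\Delta^2$ for each $t$. Take $t=1$ and $t=\tau_2/\tau_1$.

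*(ii)* Choose an orthonormal basis $(u_k,e)$ of $V_{3-k}^\perp$. Up to signs, the residuals of class $k$ have coordinates $(\sigma_kz_i\sin\theta,\Delta)$, with $z_i$ standard normal. Thus
$$
u_k^\top B_ku_k\xrightarrow{P}\ell_k,\qquad u_k^\top B_ke=O_P(1),\qquad e^\top B_ke\to\infty .
$$
Fix $t\in(1/(1+\ell_2),1]$. With probability tending to one, both $C_k(t)$ are positive definite, and $e^\top C_k(t)^{-1}e\xrightarrow{P}0$. Hence $\psi(t)\xrightarrow{P}\Delta^2$. This gives the limit of $D$. Optimizing over $t$ gives the required lower bound for $D_*^2$.

Conversely, take $\beta_1=0$ and $\beta_2\in\mathbb Ru_2$ in (5). This shows that $\psi(t)=-\infty$ for $t<t_n:=1/(1+u_2^\top B_2u_2)$. Therefore
$$
D_*^2\le\Delta^2+\max_{t\ge t_n}\chi(t)=\Delta^2+\chi(\max\{\tau_2/\tau_1,t_n\}),
$$
which converges to the stated limit.

*(iii)* As $\sigma\to0$, $B_1$ converges to a multiple of $yy^\top$, where $y=\Delta e+P_{V_2^\perp}a$ is not parallel to $e$. Choose $\beta\in V_2^\perp$ with $\beta^\top y=0$ and $\beta^\top e=1$. By the Cauchy–Schwarz inequality,
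$$
e^\top B_1^{-1}e\ge(\beta^\top B_1\beta)^{-1}\to\infty .
$$
So $D\to0$, by (6) at $t=1$.

Now take $t=1-b$, with $0<b\le1/2$ so small that $C_2(t)\succeq B_2/2$. Since $C_1(t)\succeq bI$, formula (6) gives
$$
D_*^2\ge\Psi(1-b)\ge\frac{\Delta^2b}{1+4b\,e^\top B_2^{-1}e}-2\tau_1^2b^2 .
$$
The right side is positive for small $b$ and does not depend on $\sigma$. ∎

## References

- Ahn, J. and Marron, J. S. (2010). The maximal data piling direction for discrimination. *Biometrika* 97, 254–259.
- Aoshima, M. and Yata, K. (2019). Distance-based classifier by data transformation for high-dimension, strongly spiked eigenvalue models. *Ann. Inst. Statist. Math.* 71, 473–503.
- Bhagoji, A. N., Cullina, D. and Mittal, P. (2019). Lower bounds on adversarial robustness from optimal transport. *NeurIPS*. arXiv:1909.12272.
- Chang, W., Ahn, J. and Jung, S. (2021). Double data piling leads to perfect classification. *Electron. J. Stat.* 15, 6382–6428.
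- Dan, C., Wei, Y. and Ravikumar, P. (2020). Sharp statistical guarantees for adversarially robust Gaussian classification. *ICML*. arXiv:2006.16384.
- Duffin, R. J. (1955). A minimax theory for overdamped networks. *J. Rational Mech. Anal.* 4, 221–233.
- Fawzi, A., Fawzi, O. and Frossard, P. (2018). Analysis of classifiers' robustness to adversarial perturbations. *Mach. Learn.* 107, 481–508.
- Hall, P., Marron, J. S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *J. R. Stat. Soc. B* 67, 427–444.
- Ishii, A., Yata, K. and Aoshima, M. (2022). Geometric classifiers for high-dimensional noisy data. *J. Multivariate Anal.* 188, 104850.
- Kim, T., Ahn, J. and Jung, S. (2022). Optimal test-data piling in HDLSS classification with covariance heterogeneity. arXiv:2211.15562.
- Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.
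- Nakayama, Y. (2026). Asymptotic properties of support vector machines in high-dimension, low-sample-size settings under a spiked model. arXiv:2609.39173.
- Petersen, I. R. (1987). A stabilization algorithm for a class of uncertain linear systems. *Systems Control Lett.* 8, 351–357.
- Richardson, E. and Weiss, Y. (2021). A Bayes-optimal view on adversarial examples. *J. Mach. Learn. Res.* 22. arXiv:2002.08859.
- Schmidt, L., Santurkar, S., Tsipras, D., Talwar, K. and Mądry, A. (2018). Adversarially robust generalization requires more data. *NeurIPS*. arXiv:1804.11285.
- Yata, K. and Aoshima, M. (2012). Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations. *J. Multivariate Anal.* 105, 193–215.
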